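# THE MSW-ALGORITHM IS EXPONENTIAL ON SMALLEST ENCLOSING BALLS: ONE STARTING BASIS AGAINST ALL SELECTION RULES

Claude

*Autonomous unpublished manuscript*

The algorithm of Matoušek, Sharir and Welzl solves linear programs in expected subexponential time. Fischer and Gärtner use it to compute smallest enclosing balls of balls. We show that for this problem it can need exponentially many basis computations, even if all radii are zero.

No rule for selecting the constraint to be removed avoids this. For $d=7L+4$, we construct $d+1$ affinely independent points in $\mathbb R^d$ and a starting basis, containing all but two of them, from which *every* execution makes at least $2^L$ basis computations. For the usual random rule, the starting basis may be empty: on a suitable set of $\mathcal O(d^2)$ points, the algorithm makes $2^{\Omega(d)}$ basis computations with probability $1-2^{-\Omega(d)}$.

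For general LP-type problems with at most $n$ constraints and an arbitrary starting basis, we determine the worst case under the best possible selection rule. It is $\Theta(4^{n/5})$ basis computations.

## 1. Introduction

This paper concerns the number of steps that the *MSW-algorithm* [12, 13] takes to find the smallest ball enclosing $n$ given balls in $\mathbb R^d$. The algorithm removes a ball that is not in its current basis and solves the remaining problem recursively. If the removed ball is not enclosed by the result, it performs a *basis computation* and recurses a second time.

Fischer and Gärtner [4] supplied the primitives for this algorithm and obtained an expected running time of $\mathcal O(d^3 2^{2d}n)$. One factor $2^d$ is the cost of a basis computation, and they lower it to about $1.438^d$ by means of unique sink orientations. The other factor $2^d$ comes from the number of primitive operations. We ask whether this second factor is real.

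**Upper bounds.** On an LP-type problem of combinatorial dimension $\delta$, the algorithm uses an expected number of $\mathcal O(2^\delta n)$ primitive operations [12, 13]. The subexponential bound $n^{\mathcal O(1)}e^{\mathcal O(\sqrt{\delta\log n})}$ of Matoušek, Sharir and Welzl [12] (see also Kalai [9]) assumes *basis regularity*, so that all bases in the run have $\delta$ elements. Smallest enclosing balls do not have this property. Gärtner [6] designed a different, more involved algorithm that does without it. That algorithm is part of the general subexponential method [8] on which Theorem 4.4 of Ref. [4] relies. These results leave open whether the MSW-algorithm needs regularity, or only its analysis does.

**Lower bounds.** Matoušek [11] showed that the subexponential analysis is nearly tight for abstract basis-regular problems. Friedmann, Hansen and Zwick [5] gave linear programs with $n$ inequalities that require an expected number of $2^{\tilde\Omega(n^{1/3})}$ steps. Being basis-regular, such examples cannot give an exponential bound. We know of no earlier exponential lower bound for the algorithm with independent uniform choices, on any LP-type problem.

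For Wolfe's method, which solves the related minimum-norm point problem, exponential bounds are known under several specific rules [2, 3]. A bound for all rules is known for the active-set method in convex quadratic *maximization* [1].

**Our contribution.** We show that the second factor is exponential, and that better choices cannot remove it. Theorem 4.5 gives $d+1$ affinely independent points in dimension $d=7L+4$, with coordinates of polynomial bit length, such that $d-1$ of them form a basis. Started from this basis, the algorithm makes at least $2^L$ basis computations under every selection rule. The rule may be randomized, remember the past, or know the solution. A starting basis that omits only one point leads to at most one basis computation, so the number two is optimal.

A statement about all rules has to prescribe the starting basis, since a clairvoyant rule needs at most $n$ basis computations from the empty basis (Sec. 5). The random rule has no such escape. Theorem 4.6 gives $\mathcal O(d^2)$ points on which it runs from the empty basis into an exponentially long execution, except with exponentially small probability. Restarting with a new random order therefore does not help. Nor does a faster basis computation, since we only count how often this primitive is invoked.

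Finally, we determine how large a lower bound for all rules can be. For LP-type problems with at most $n$ constraints and arbitrary starting bases, the answer is $\Theta(4^{n/5})$ (Theorem 5.2). The examples attaining this bound are abstract; for points, our base is $2^{1/7}\approx1.104$ rather than $4^{1/5}\approx1.320$. For the random rule we prove an expected upper bound of $\mathcal O(1.5^n)$ (Theorem 5.3).

As in the Klee–Minty cube [10], each layer of our construction makes the next layer run twice. Ordinarily, removing a well-chosen constraint destroys such a counter. However, the algorithm can only remove constraints *outside* its basis. We use the varying size of the bases to keep all later layers inside the basis until they are needed. Our bounds thus concern the recursion of the MSW-algorithm; we make no claim about arbitrary sequences of pivots.

## 2. Basics

An *LP-type problem* $(T,w)$ consists of a finite set $T$ of constraints and a map $w$ from $2^T$ to a linearly ordered set. For $U'\subseteq U\subseteq T$, it must satisfy $w(U')\le w(U)$, and if this inequality is strict, some $B\in U$ must *violate* $U'$, meaning that $w(U')<w(U'\cup\{B\})$. A *basis of* $U$ is an inclusion-minimal set $V\subseteq U$ with $w(V)=w(U)$. A *basis* is a set that is a basis of itself. The primitive $\mathsf{basis}(V,B)$ returns some basis of $V\cup\{B\}$.

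Figure 1 shows the algorithm with its first recursive call unrolled. The recursive version removes $B_m$ first, then $B_{m-1}$, and so on.

```
procedure msw(U,V)
{ Returns a basis of U, given a basis V ⊆ U }
begin
    select an order B_1,...,B_m of U\V
    U_0 := V;  V_0 := V
    for j := 1 to m do
        U_j := U_{j-1} ∪ {B_j}
        if B_j violates V_{j-1} then
            V_j := msw(U_j, basis(V_{j-1},B_j))
        else
            V_j := V_{j-1}
    return V_m
end msw
```

Fig. 1. The MSW-algorithm. After step $j$, the set $V_j$ is a basis of $U_j$.

A *selection rule* is any way of choosing the orders. The *random rule* chooses them uniformly and independently; this is the algorithm of Refs. [4, 12, 13]. The recursive call in step $j$, if there is one, is the *child at step $j$*. Every child is created by one basis computation of its own.

Our geometric examples consist of points. For a finite nonempty set $U\subset\mathbb R^d$, let $\mathrm{MB}(U)$ be its unique smallest enclosing ball and $w(U)$ the radius of this ball, with $w(\emptyset)=-\infty$. We use two facts [4, Lemmas 2.2 and 2.3].

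**Lemma 2.1.** *(i) If all points of a nonempty finite set $V$ lie on the boundary of a ball $D$, then $D=\mathrm{MB}(V)$ exactly when the center of $D$ lies in $\operatorname{conv}(V)$.*

*(ii) All points of a basis of $U$ lie on the boundary of $\mathrm{MB}(U)$.*

## 3. Triangular systems

It is easier to build a counter from linear inequalities than from points. In this section we show that a convenient class of inequalities can be translated into points.

A *triangular system* has variables $x_1,\dots,x_N$ and, for each $j\in H=\{1,\dots,N\}$, one constraint

$$x_j\ \ge\ \varphi_j(x):=\beta_j+\sum_{i<j}\alpha_{ji}x_i$$

with integer coefficients. For $G\subseteq H$, define $x(G)$ coordinate by coordinate through

$$x_j(G)=\begin{cases}\max\{0,\varphi_j(x(G))\},&j\in G,\\ 0,&j\notin G.\end{cases}$$

This is the lexicographically smallest nonnegative point that satisfies the constraints in $G$. The constraints in $A(G):=\{j\mid x_j(G)>0\}\subseteq G$ are called *active*. The system is *generic* if $\varphi_j(x(G))\ne0$ for all $j$ and $G$.

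**Lemma 3.1.** *If $A(G)\cap\{1,\dots,k\}\subseteq F\subseteq G$, then $x(F)$ and $x(G)$ agree in the first $k$ coordinates.*

**Proof.** Let $j\le k$ and suppose that they agree before coordinate $j$. Then $\varphi_j$ has the same value at both points. If $j\in A(G)$, then $j\in F$, and both $j$-th coordinates equal this value. Otherwise, $j\notin G$ or the value is nonpositive, and both coordinates are zero. □

**Definition 3.2.** Let a finite point set $P$ be partitioned into nonempty *clusters* $P_+$, $P_-$ and $P_j$, $j\in H$. A subset $U\subseteq P$ is *anchored* if it meets both $P_+$ and $P_-$. We put $\pi(U)=\{j\in H\mid U\cap P_j\neq\emptyset\}$. We say that $P$ *realizes* the system if every basis $V$ of every anchored set $U$ is anchored and satisfies

$$\pi(V)=A(\pi(U)). \tag{1}$$

We first construct a realization with one point per cluster. Obtaining linear programs as limits of quadratic ones is a familiar idea [3, 7]. Here we need a version that controls the bases of all anchored subsets.

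**Lemma 3.3.** *For every generic triangular system there are $N+2$ affinely independent rational points $p_+,p_-,p_1,\dots,p_N\in\mathbb R^{N+1}$, of bit length polynomial in that of the system, with the following property. Write $Q_G=\{p_+,p_-\}\cup\{p_j\mid j\in G\}$. For every $G\subseteq H$, the points of $Q_G$ on the boundary of $\mathrm{MB}(Q_G)$ are exactly those of $Q_{A(G)}$, and $Q_{A(G)}$ is the only basis of $Q_G$.*

**Proof.** Let $e_0,\dots,e_N$ be the standard unit vectors, and let $\varepsilon>0$ be small. Set $p_\pm=\pm e_0$ and

$$z_j=\frac12\sum_{1\le i<j}\varepsilon^{j-i}\alpha_{ji}e_i,\qquad
p_j=(1+\varepsilon^j\beta_j)\,\frac{(1-\|z_j\|^2)\,e_j-2z_j}{1+\|z_j\|^2}.$$

Since $z_j\perp e_j$, the fraction is a unit vector. As $\varepsilon\to0$ we have $p_j\to e_j$, so the points are affinely independent for small $\varepsilon$. With $\Delta=\operatorname{diag}(1,\varepsilon,\dots,\varepsilon^N)$, we moreover have

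$$\varepsilon^{-j}\Delta p_j\to e_j-\sum_{1\le i<j}\alpha_{ji}e_i,\qquad \varepsilon^k\Delta^{-1}p_k\to e_k .$$

Taking inner products, and setting $\alpha_{jk}=0$ for $k\ge j$, we get

$$\varepsilon^{k-j}p_j^Tp_k\ \to\ \delta_{jk}-\alpha_{jk}, \tag{2}$$

where $\delta_{jk}$ is the Kronecker symbol.

Fix $G$ and let $A=A(G)$. For $y\in\mathbb R^N$ vanishing outside $A$, consider the ball $D$ with center $c=\sum_{k\in A}\varepsilon^ky_kp_k$ and squared radius $1+\|c\|^2$. As $c\perp e_0$, its boundary passes through $p_+$ and $p_-$. It contains $p_j$ if and only if

$$\sigma_j(y):=\varepsilon^{-j}\Bigl(p_j^Tc-\frac{\|p_j\|^2-1}{2}\Bigr)
=\sum_{k\in A}\varepsilon^{k-j}p_j^Tp_k\,y_k-\beta_j-\frac{\varepsilon^j\beta_j^2}{2}$$

is nonnegative, and $\sigma_j(y)=0$ means that $p_j$ is on the boundary. By (2), the coefficients of the affine function $\sigma_j$ converge to those of $y_j-\varphi_j(y)$.

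The equations $\sigma_j(y)=0$, $j\in A$, thus converge to a triangular linear system with unit diagonal, whose solution is $x(G)$. For small $\varepsilon$ they have a unique solution $y$, and $y\to x(G)$. For $j\in G\setminus A$, the value $\sigma_j(y)$ tends to $-\varphi_j(x(G))$, which is positive by genericity. Hence, for small $\varepsilon$,

$$y_k>0\quad(k\in A),\qquad \sigma_j(y)>0\quad(j\in G\setminus A),\qquad \mu:=1-\sum_{k\in A}\varepsilon^ky_k>0. \tag{3}$$

So $D$ contains $Q_G$, and the points of $Q_G$ on its boundary are those of $Q_A$. Furthermore,

$$c=\frac\mu2\,p_++\frac\mu2\,p_-+\sum_{k\in A}\varepsilon^ky_kp_k$$

is a convex combination with positive coefficients. Lemma 2.1(i) gives $D=\mathrm{MB}(Q_A)=\mathrm{MB}(Q_G)$. By both parts of Lemma 2.1, a basis of $Q_G$ is a subset of $Q_A$ whose convex hull contains $c$. By affine independence, it equals $Q_A$.

It remains to choose $\varepsilon$. Consider the quantities in (3), the determinant of the equations for $y$, and the determinant of $p_1,\dots,p_N$ in $e_0^\perp$. Each is a rational function of $\varepsilon$ with a positive limit at zero. By Cramer's rule, each is a quotient of integer polynomials whose degrees and coefficient lengths are polynomially bounded, uniformly in $G$. A nonzero root of a nonzero integer polynomial with coefficients of absolute value at most $R$ has absolute value at least $1/(R+1)$. Thus $\varepsilon=2^{-q}$, for a polynomially bounded integer $q$, works for all $G$. □

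In particular, $Q_H$ realizes the system. We may also regard it as a subset of $\mathbb R^d$ for any $d\ge N+1$, which changes neither centers nor radii. The next lemma allows us to duplicate points.

**Lemma 3.4.** *Let $d\ge N+1$, and let $\eta>0$ be sufficiently small. If each point of $Q_H$ is replaced by a nonempty finite cluster of points in $\mathbb R^d$ within distance $\eta$ of it, the resulting set realizes the system.*

**Proof.** For a set $U$ of new points, let $\bar U\subseteq Q_H$ be the set of their originals. If $U\ne\emptyset$, then $|w(U)-w(\bar U)|\le\eta$.

Let $U$ be anchored, so that $\bar U=Q_G$ for $G=\pi(U)$. Let $c$ and $\rho$ be the center and radius of $\mathrm{MB}(\bar U)$, and let $c'$ be the center of $\mathrm{MB}(U)$. Write $c=\sum_p\lambda_pp$ as a convex combination of the boundary points $p\in Q_{A(G)}$. Then

$$\rho^2+\|c-c'\|^2=\sum_p\lambda_p\|p-c'\|^2\le(\rho+2\eta)^2 .$$

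So the center and radius of $\mathrm{MB}(U)$ tend to those of $\mathrm{MB}(\bar U)$ as $\eta\to0$, uniformly in the choice of the clusters.

Now let $V$ be a basis of $U$. Its points lie on the boundary of $\mathrm{MB}(U)$. For small $\eta$, their originals cannot be interior to $\mathrm{MB}(\bar U)$, so $\bar V\subseteq Q_{A(G)}$. Also, $|w(\bar V)-w(\bar U)|\le2\eta$. Since $Q_H$ has finitely many subsets, this forces $w(\bar V)=w(\bar U)$ for small $\eta$. Hence $\bar V$ contains a basis of $\bar U$, and Lemma 3.3 yields $\bar V=Q_{A(G)}$. □

## 4. The lower bound

### 4.1. *The counter*

Fix integers $K\ge2$ and $L\ge1$. We define a triangular system $H=H(K,L)$ with $N=K+1+7L$ variables, arranged in consecutive *layers*. Layer $0$ has the variables $a_{0,1},\dots,a_{0,K},r_{0,1}$. For $1\le i\le L$, layer $i$ has the variables

$$a_{i,1},\ a_{i,2},\ a_{i,3},\ a_{i,4},\ r_{i,1},\ r_{i,2},\ r_{i,3},$$

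in this order. We use the abbreviations

$$
\begin{aligned}
t_0&=\textstyle\sum_{j=1}^K a_{0,j}, & g_0&=2(t_0-K)+1+2K\,r_{0,1},\\
t_i&=\textstyle\sum_{j=1}^4a_{i,j}-4r_{i-1,1},\qquad & g_i&=2t_i-7+12r_{i,1}-8r_{i,2}+4r_{i,3}\qquad(i\ge1),
\end{aligned}
$$

and $g_{-1}=1$. The constraints, one for each variable, are

$$a_{i,j}\ge g_{i-1},\qquad\qquad r_{i,j}\ge 2j-1-2t_i. \tag{4}$$

Every right-hand side has an odd constant term and even coefficients, and $x(G)$ is always integral. The system is therefore generic.

Let $C_i$ be the set of constraints of the first kind in layer $i$. We call the members of $C_0$ *guards*. We write $H_{\ge i}$ and $H_{\le i}$ for the constraints in the indicated layers, and we set

$$S_i=H_{\ge i}\setminus C_i,\qquad S_{L+1}=H_{\ge L+1}=\emptyset.$$

Layer $i$ affects the later layers only through the pair $(g_i,r_{i,1})$. Its value at $x(G)$ is the *signal* of layer $i$ in $G$. Three signals will matter:

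$$\textit{rest}=(1,1),\qquad \textit{reset}=(-1,0),\qquad \textit{run}=(1,0).$$

If $G\supseteq S_0$, then layer $0$ signals *rest*, *reset* or *run* when $G$ contains $0$, $K-1$ or $K$ guards, respectively. If $1\le i\le L$ and $G\supseteq S_i$, then (4) gives the following values at $x(G)$.

| $t_i$ | $(r_{i,1},r_{i,2},r_{i,3})$ | $g_i$ | signal |
|---|---|---|---|
| 0 | $(1,3,5)$ | $1$ | rest |
| 1 | $(0,1,3)$ | $-1$ | reset |
| 2 | $(0,0,1)$ | $1$ | run |
| 3 | $(0,0,0)$ | $-1$ | reset |
| 4 | $(0,0,0)$ | $1$ | run |

**Lemma 4.1.** *Let $1\le i\le L$ and $S_i\subseteq G\subseteq H$. All signals refer to $G$.*

*(i) If layer $i-1$ signals rest and $C_i\subseteq G$, then $H_{\ge i}\subseteq A(G)$.*

*(ii) If layer $i-1$ signals reset, or if it signals run and $G\cap C_i=\emptyset$, then $A(G)\cap H_{\ge i}=S_i$.*

*(iii) If layer $i-1$ signals run, then layer $i$ signals reset for $|G\cap C_i|\in\{1,3\}$, and run for $|G\cap C_i|\in\{2,4\}$.*

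**Proof.** (i) All $a_{i,j}$ equal $1$, so $t_i=4-4=0$. By the table, all of layer $i$ is active, and it signals *rest*. The same argument then applies to the next layer, and so on.

(ii) In both cases, all $a_{i,j}$ and $r_{i-1,1}$ vanish, so $t_i=0$. The three $r_{i,j}$ are positive, and layer $i$ signals *rest*. Part (i) covers the later layers.

(iii) Here $t_i=|G\cap C_i|$, and the table applies. □

Now let $P$ be any realization of $H(K,L)$, and consider any execution of msw on $P$.

**Definition 4.2.** Let $1\le i\le L+1$. A call $\mathsf{msw}(U,V)$ is an *$i$-call* if $V$ is anchored and

(a) $\pi(U)\supseteq H_{\ge i}$ and $\pi(V)\cap H_{\ge i}=S_i$;

(b) layer $i-1$ signals *run* in every set $F$ with $\pi(V)\subseteq F\subseteq\pi(U)$.

In an $i$-call, every constraint beyond layer $i$ is represented in the basis, where the selection rule cannot reach it. Such a call arises whenever a signal changes from *reset* to *run*.

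**Lemma 4.3.** *Let $0\le i\le L$, and consider step $j$ of some call. Suppose that $U_{j-1}$ is anchored, that $G^-:=\pi(U_{j-1})$ contains $H_{\ge i+1}$, and that $G:=\pi(U_j)=G^-\cup\{h\}$ with $h\in C_i\setminus G^-$. If layer $i$ signals reset in $G^-$ and run in $G$, then there is a child at step $j$, and it is an $(i+1)$-call.*

**Proof.** The signals differ, so $x(G)\ne x(G^-)$, and Lemma 3.1 implies $h\in A(G)$. By (1), $V_{j-1}$ is not a basis of $U_j$. Hence $B_j$ violates it, and there is a child $\mathsf{msw}(U_j,W)$. Applying (1) twice, we see that $W$ is anchored and that

$$\pi(W)=A(E),\qquad\text{where } E:=A(G^-)\cup\{h\}\subseteq G .$$

Passing from $G^-$ to $G$ changes no variable before layer $i$, and among the variables $a_{i,k}$ it only raises the one belonging to $h$. Thus $t_i$ increases, and by (4), no $r_{i,k}$ increases. It follows that

$$A(G)\cap H_{\le i}\subseteq E.$$

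By Lemma 3.1, $x(E)$ and $x(G)$ agree on layers $0,\dots,i$. In particular, $\pi(W)=A(E)$ contains $A(G)\cap H_{\le i}$. Lemma 3.1 now shows that layer $i$ signals *run* in every set between $\pi(W)$ and $G$. This is condition (b).

Condition (a) is vacuous for $i=L$. For $i<L$, the *reset* case of Lemma 4.1(ii), applied to $G^-$ and layer $i+1$, gives $E\cap H_{\ge i+1}=S_{i+1}$. The *run* case, applied to $E$, then gives $A(E)\cap H_{\ge i+1}=S_{i+1}$. □

**Lemma 4.4.** *Suppose that in step $j$ of some call, $B_j$ belongs to the cluster of a guard $h$, the set $U_{j-1}$ is anchored, and $\pi(U_{j-1})=H\setminus\{h\}$. Then the execution makes at least $2^L$ basis computations, whatever orders are selected later.*

**Proof.** Layer $0$ signals *reset* in $H\setminus\{h\}$ and *run* in $H$. By Lemma 4.3, the child at step $j$ is a $1$-call.

Consider any $i$-call with $i\le L$, and any order selected in it. All its sets $U_k$ are anchored. Each $\pi(U_k)$ contains $S_i$, and layer $i-1$ signals *run* in it. The number $|\pi(U_k)\cap C_i|$ grows from $0$ to $4$, by at most one per step. In the two steps where it becomes $2$ and $4$, the signal of layer $i$ changes from *reset* to *run*, by Lemma 4.1(iii). By Lemma 4.3, the children at these steps are $(i+1)$-calls.

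By induction, there are at least $2^L$ different $(L+1)$-calls. Each is created by its own basis computation. □

### 4.2. *Small cases*

Here is our main result.

**Theorem 4.5.** *Let $L\ge1$ and $d=7L+4$. There is a set $P$ of $d+1$ affinely independent points in $\mathbb R^d$, with rational coordinates of bit length polynomial in $d$, and a basis $V\subset P$ with $|P\setminus V|=2$, such that every execution of $\mathsf{msw}(P,V)$ makes at least $2^L$ basis computations.*

**Proof.** Apply Lemma 3.3 to $H=H(2,L)$, which has $N=7L+3$ variables. Let $P=Q_H$, and let $V=Q_{S_0}$ consist of all points except those of the two guards. In $S_0$, layer $0$ signals *rest*, so $A(S_0)=S_0$ by Lemma 4.1(i). Hence $V$ is a basis. For either order of the two remaining points, step $2$ of the initial call satisfies the assumptions of Lemma 4.4. □

Every basis computation in this example is easy, as it amounts to evaluating $A(G)$. The example also works for balls of any common positive radius centered at the points of $P$, since this only adds a constant to $w$.

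The same proof applies directly to the linear program (4) with $w(G)=x(G)$, ordered lexicographically, because $A(G)$ is then the unique basis of $G$. So the algorithm is exponential even for linear programming if the bounds $x\ge0$ are built into $w$ instead of being listed as removable constraints. There is no conflict with Ref. [12], as this formulation is not basis-regular.

### 4.3. *Starting from the empty basis*

To reach the situation of Lemma 4.4 from the empty basis, the last guard has to arrive after the rest of the counter. We make this likely by duplicating elements, a device that Friedmann, Hansen and Zwick [5] also use to control random orders.

**Theorem 4.6.** *Let $L\ge2$. Suppose that the initial call $\mathsf{msw}(P,\emptyset)$ selects a uniformly random order; all later selections may be arbitrary. There are point sets $P$ of the following kinds on which the algorithm makes at least $2^L$ basis computations:*

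*(i) $d+1$ affinely independent points in dimension $d=7L+4$, with probability at least $2/(d+1)$;*

*(ii) $d+1$ affinely independent points in dimension $d=15L+5$, with probability at least $1-14/L$;*

*(iii) $7L^2+4L$ points in dimension $d=8L+2$, with probability at least $1-(7L+3)\,2^{-L}$.*

**Proof.** For (i), take the set from Theorem 4.5. With probability $2/(d+1)$, the last point in the order belongs to a guard, and then Lemma 4.4 applies.

For (ii) and (iii), realize $H(L,L)$ by Lemma 3.4, which is possible in every dimension $d\ge8L+2$. Use one point for each of the $L$ guards, and $M$ points for each of the other $7L+3$ clusters, including $P_+$ and $P_-$. Lemma 4.4 applies at the last guard unless one of these other clusters comes entirely after all guards. This happens with probability at most

$$(7L+3)\Big/\binom{L+M}{M}. \tag{5}$$

For (ii), let $M=2$. There are $15L+6$ points, which we can choose affinely independent in $\mathbb R^{15L+5}$, and (5) is at most $14/L$. For (iii), let $M=L$ and use $\binom{2L}{L}\ge2^L$. □

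The theorem covers the random rule, as well as the variant that draws one random permutation and uses it throughout. Together with the upper bound $\mathcal O(2^dn)$, it shows that the worst-case expected number of basis computations under the random rule is $2^{\Theta(d)}$ for inputs of at most $n$ balls, whenever $d+1\le n\le2^{\mathcal O(d)}$.

## 5. The best selection rule

We now turn to arbitrary LP-type problems. Following Refs. [12, 13], call $B\in U$ *enforced* in $\mathsf{msw}(U,V)$ if $w(U\setminus\{B\})<w(V)$, and *free* otherwise. By monotonicity, enforced constraints lie in $V$. The number $f$ of free constraints therefore satisfies $m\le f\le|U|$, where $m=|U\setminus V|$.

**Lemma 5.1.** *Suppose that a call with parameters $f$ and $m$ has a child at step $j$. Let $k$ be the number of $B\in\{B_1,\dots,B_j\}$ with $w(U_j\setminus\{B\})\le w(U_j\setminus\{B_j\})$. Then the child has at most $f-(m-j)-k$ free constraints. If $j=1$, the child makes no basis computation.*

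**Proof.** The starting basis $W$ of the child satisfies

$$w(W)>w(V_{j-1})=w(U_j\setminus\{B_j\})\ge w(V).$$

Thus enforced constraints stay enforced, and the $k$ constraints in the statement become enforced. Another $m-j$ free constraints are absent from $U_j$. If $j=1$, then $W$ is already a basis of $U_1$, so no violation occurs in the child. □

The *greedy rule* chooses $B_m,B_{m-1},\dots$ in turn, taking for $B_j$ a constraint $B\in U_j\setminus V$ that maximizes $w(U_j\setminus\{B\})$. It serves only as a benchmark, since it needs the values of unsolved subproblems. Under this rule $k=j$, so every child has at most $f-m$ free constraints. If $V=\emptyset$, then $f=m$, and there are at most $|U|$ basis computations in total. This is why Theorem 4.5 has to prescribe the starting basis.

**Theorem 5.2.** *(i) On every LP-type problem with $n$ constraints, and from every starting basis, the greedy rule makes at most $4\cdot4^{n/5}$ basis computations.*

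*(ii) For every $n=5L\ge10$, there is an LP-type problem with $n$ constraints and a starting basis from which every execution makes at least $\frac14\cdot4^{n/5}$ basis computations.*

**Proof.** (i) Let $\gamma=4^{1/5}$. We show by induction on $f$ that a call and its descendants make at most $4\gamma^f-3$ basis computations. For $m\le1$ they make at most one. For $m\ge2$, Lemma 5.1 bounds their number by

$$m+(m-1)(4\gamma^{f-m}-3)=4(m-1)\gamma^{f-m}+3-2m .$$

For $m=2$, this is at most $4\gamma^f-3$ because $f\ge2$ and $\gamma^2>3/2$. For $m\ge3$, it suffices that $(m-1)^5\le4^m$. This holds for $m=3,4,5$, and it follows for larger $m$ from $(5/4)^5<4$.

(ii) We call a set of five constraints a *block*. For a list $\Lambda=(X_1,\dots,X_k)$ of disjoint blocks and a set $G$, we define a sequence $w_\Lambda(G)$ of integers. If $k=1$, it is empty. Otherwise, let $c=|G\cap X_1|$ and

$$w_\Lambda(G)=\begin{cases}
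\bigl(0,\ |G\cap(X_2\cup\dots\cup X_k)|\bigr),&c=0,\\
\bigl(c,\ w_{(X_2,\dots,X_k)}(G)\bigr),&c\in\{1,3,5\},\\
\bigl(c,\ w_{(X_k,\dots,X_2)}(G)\bigr),&c\in\{2,4\}.
\end{cases}$$

Let $T$ be the union of a list $\Lambda^*$ of $L$ blocks, and let $w=w_{\Lambda^*}$, ordered lexicographically.

Each entry of $w(G)$ counts the elements of $G$ in some set. The preceding entries determine this set, and they also determine whether the sequence continues. Let $F\subseteq G$. If $F$ contains all elements counted in $w(G)$, then $w(F)=w(G)$. Otherwise, the first differing entry is smaller for $F$, and any element of $G\setminus F$ counted in that entry violates $F$. So $(T,w)$ is an LP-type problem, and the unique basis of $G$ consists of its counted elements.

For $\Lambda=(X_1,\dots,X_k)$ with $k\ge2$, say that $\mathsf{msw}(U,V)$ is a *$\Lambda$-call* if the evaluation of $w(U)$ reaches the list $\Lambda$, the set $U$ contains all blocks of $\Lambda$, and $V=U\setminus X_1$. Such a set $V$ is indeed a basis: its evaluation reaches $\Lambda$ after counting its elements in all other blocks, and then ends in the case $c=0$. We start the algorithm with the $\Lambda^*$-call.

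In a $\Lambda$-call, $U_j$ contains $j$ elements of $X_1$. For $1\le j\le5$, its evaluation continues with the list $\Lambda_j$, which is $(X_2,\dots,X_k)$ for odd $j$ and the reverse for even $j$. All blocks of $\Lambda_j$ are contained in $U_j$, so no further reversal occurs. Hence $V_j$ is $U_j$ without the last block of $\Lambda_j$. Every $B_j$ is counted in $w(U_j)$, so all five steps have children.

For $2\le j\le5$, the last block of $\Lambda_{j-1}$ is the first block of $\Lambda_j$. Thus $V_{j-1}\cup\{B_j\}$ is $U_j$ without the first block of $\Lambda_j$. If $k\ge3$, this set is a basis, and the child at step $j$ is a $\Lambda_j$-call. We obtain $4^{L-2}$ calls with lists of length two, and each has five children. □

The same bookkeeping improves on the bound $\mathcal O(2^n)$ for the random rule.

**Theorem 5.3.** *On every LP-type problem with $n$ constraints, and from every starting basis, the random rule makes an expected number of at most $100\cdot(3/2)^n$ basis computations.*

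**Proof.** We prove the bound $100\cdot(3/2)^f$ by induction on $f$. Given $U_j$, sort the $j$ constraints $B\in U_j\setminus V$ by increasing $w(U_j\setminus\{B\})$, breaking ties in a fixed way. The position of $B_j$ is uniformly distributed, and it is a lower bound for the number $k$ in Lemma 5.1. The expected number of basis computations is therefore at most $m+100\,\theta_m(3/2)^f$, where

$$\theta_m=\sum_{j=2}^m\frac1j\sum_{k=1}^j\Bigl(\frac23\Bigr)^{m-j+k}.$$

We have $\theta_0=\theta_1=0$, and for $m\ge2$,

$$\theta_m=\frac23\,\theta_{m-1}+\frac2m\Bigl(1-\Bigl(\frac23\Bigr)^m\Bigr).$$

This gives $\theta_2=5/9$, $\theta_3=68/81$, $\theta_4=467/486$ and $\theta_5=3601/3645$, all below $0.99$. For $m\ge6$, the last summand is below $0.31$, so $\theta_m<0.99$ follows by induction. Since $m\le f\le(3/2)^f$, the claim follows. □

For at most $d+1$ balls in $\mathbb R^d$ and the worst starting basis, the base of the exponential growth thus lies between $2^{1/7}$ and $4^{1/5}$ under the best rule, and between $2^{1/7}$ and $3/2$ under the random rule. We do not know the exact values. In particular, it is open whether points or balls can attain the base $4^{1/5}$ of Theorem 5.2.
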